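# Tight approximation bounds for minimizing interpretations in existential fuzzy description logics under the Gödel semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen showed that, under the Gödel semantics and over a fixed signature, a finite fuzzy interpretation can be minimized in near-linear time while preserving concept assertions. Every language covered by that result contains implication. We determine what can be achieved when implication is removed, for all languages from fuzzy $\mathcal{EL}$ to the existential fragment of $f\mathcal{ALC}_{reg}$, without inverse roles and nominals. Minimization becomes NP-complete. For an input with $n$ individuals, $\ell\ge1$ distinct nonzero degrees and $\sigma$ concept and role names, we approximate the least domain size within the factor $\min\{\ell,\sigma^{1/3}n^{2/3}\}$ in polynomial time. Both the factor $\ell$ and the exponent $2/3$ are optimal unless P = NP. With one concept name and one role name, it is NP-hard to achieve the factor $n^{2/3-\varepsilon}$, or the factor $\ell-\varepsilon$ for any fixed $\ell\ge2$. With an unbounded number of concept names, even the factor $n^{1-\varepsilon}$ is NP-hard to achieve.

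## 1. Introduction

Model minimization asks for a smallest structure that answers a given class of queries in the same way as the input. In fuzzy description logics (FDLs), the structures are fuzzy interpretations, and a query asks to what degree a named individual belongs to a concept.

Nguyen [12] solved this problem under the Gödel semantics for an interval of languages. His algorithm runs in near-linear time for a fixed signature and returns a smallest interpretation that preserves concept assertions up to a given degree $\gamma$. The weakest language in the interval has truth constants, conjunction, existential restriction and implication. Adding union, universal restriction and regular role expressions does not change the optimum.

We ask whether the interval can be extended downwards by removing implication. What remains is fuzzy $\mathcal{EL}$ with truth constants. There is a reason to expect a positive answer: for crisp interpretations, this is minimization up to simulation equivalence, which takes polynomial time [2]. We show that the answer is negative unless P = NP, and we determine how closely the optimum can be approximated.

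### 1.1. Motivating example

Let $\mathcal I$ consist of a named individual and four $r$-successors $v_1,\dots,v_4$, each attached with degree 1. The nonzero degrees of concept names are
$$A(v_1)=1,\qquad B(v_2)=1,\qquad A(v_3)=B(v_3)=0.5,\qquad C(v_4)=0.5.$$
The algorithm of [12] keeps all five individuals, so all five are needed in the presence of implication.

In fuzzy $\mathcal{EL}$ we may delete $v_3$ and raise $B(v_1)$ to $0.5$. The modified individual then plays the part of $v_1$ at the threshold 1 and the part of $v_3$ at the threshold $0.5$. Four individuals are necessary, because the witnesses of $\exists r.A$, $\exists r.B$ and $\exists r.C$ must differ from each other and from the named individual. Yet each threshold, considered separately, needs only three.

Thus an optimal reduction reuses individuals for different purposes at different thresholds. Choosing how to reuse them is the difficult part of the problem.

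### 1.2. Our contributions

Let $\mathcal L$ be any language from fuzzy $\mathcal{EL}$ to the existential fragment of $f\mathcal{ALC}_{reg}$, and fix a rational preservation degree $\gamma\in(0,1]$. Let $n$ be the domain size of the input and $\ell$ the number of its distinct nonzero degrees. We prove the following bounds for every $\varepsilon>0$. All approximation factors refer to the domain size, not to $\gamma$.

| Inputs | Achievable in polynomial time | NP-hard to achieve |
|---|---|---|
| arbitrary signature | $n$ (trivial) | $n^{1-\varepsilon}$ |
| fixed signature | $O(n^{2/3})$ | $n^{2/3-\varepsilon}$ |
| fixed $\ell\ge2$ | $\ell$ | $\ell-\varepsilon$ |

The last two lower bounds need only one concept name, one role name and one individual name.

The exponent $2/3$ comes from a cubic bound. Over a fixed signature, if the optimum is $k$, our algorithm finds a reduction with $O(k^3)$ individuals. No polynomial-time algorithm guarantees $O(k^{3-\varepsilon})$ unless P = NP.

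For $\gamma=1$, the lower bounds also hold after adding any one of inverse roles, nominals, or universal restrictions over role names. The first two also hold for fuzzy $\mathcal{ALC}$ under the Zadeh semantics.

### 1.3. Structure of the work

Section 2 collects definitions and known facts. Section 3 gives the algorithm. Section 4 contains two auxiliary lemmas on encoding concept names, and Section 5 proves the lower bounds. Related work and conclusions follow in Sections 6 and 7.

## 2. Preliminaries

### 2.1. Existential fuzzy description logics

A signature consists of finite sets $CN$, $RN$ and $IN\neq\emptyset$ of concept, role and individual names. Put $\sigma=|CN|+|RN|$. A *fuzzy interpretation* $\mathcal I$ has a nonempty domain $\Delta^{\mathcal I}$, maps $A^{\mathcal I}:\Delta^{\mathcal I}\to[0,1]$ and $r^{\mathcal I}:(\Delta^{\mathcal I})^2\to[0,1]$, and *named individuals* $a^{\mathcal I}\in\Delta^{\mathcal I}$.

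We call $A(x)$ and $r(x,y)$ *facts*, and their values the *degrees* of $\mathcal I$. An interpretation or a name is *crisp* if it uses only the degrees 0 and 1. All domains are finite, inputs have rational degrees, and $|\mathcal I|$ stands for $|\Delta^{\mathcal I}|$.

The existential fragment $\mathcal E$ of $f\mathcal{ALC}_{reg}$ has the grammar
$$C::=d\mid A\mid C\sqcap C\mid C\sqcup C\mid\exists R.C,\qquad R::=r\mid R\sqcup R\mid R\circ R\mid R^*\mid C?$$
with constants $d\in[0,1]$. Under the Gödel semantics, $\sqcap$ is minimum, $\sqcup$ is maximum, and
$$(\exists R.C)^{\mathcal I}(x)=\max_y\min\{R^{\mathcal I}(x,y),C^{\mathcal I}(y)\}.$$
The operator $\circ$ is max-min composition, $R^*$ is the corresponding reflexive-transitive closure, and $C?$ places $C^{\mathcal I}$ on the diagonal. The sublanguage $f\mathcal{EL}$ uses only $1$, concept names, $\sqcap$ and $\exists r$ for $r\in RN$.

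Let $p\Rightarrow q$ be 1 if $p\le q$, and $q$ otherwise. This operation interprets implication and the universal restriction $(\forall r.C)^{\mathcal I}(x)=\min_y(r^{\mathcal I}(x,y)\Rightarrow C^{\mathcal I}(y))$. Neither constructor belongs to $\mathcal E$.

We call $\mathcal J$ an *$(\mathcal L,\gamma)$-reduction* of $\mathcal I$ if
$$\min\{\gamma,C^{\mathcal I}(a^{\mathcal I})\}=\min\{\gamma,C^{\mathcal J}(a^{\mathcal J})\}$$
for all concepts $C$ of $\mathcal L$ and all $a\in IN$. This is equivalent to the preservation condition of [12]. For $\mathcal L=f\mathcal{EL}$ and $\gamma=1$ we write $\mathcal I\equiv\mathcal J$, and we put
$$\mathrm{opt}(\mathcal I)=\min\{|\mathcal J|:\mathcal J\equiv\mathcal I\}.$$

### 2.2. Cuts and simulations

For $d\in(0,1]$, the *cut* $\mathcal I_d$ is the crisp interpretation whose true facts are those of degree at least $d$. It keeps the domain and the named individuals. We define $\mathcal I_{>d}$ similarly.

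A *simulation* from a crisp interpretation $X$ to a crisp interpretation $Y$ is a relation $Z$ such that, whenever $xZy$:

- every concept name true at $x$ is true at $y$;
- for every role name $r$, each $r$-successor of $x$ is $Z$-related to some $r$-successor of $y$.

We write $x\preceq y$ if some simulation relates $x$ to $y$, and $X\preceq Y$ if $a^X\preceq a^Y$ for all $a\in IN$. The symbol $\approx$ means $\preceq$ in both directions. The greatest simulation is computable in polynomial time [7].

The next lemma combines the standard cut technique with the characterization of $\mathcal{EL}$ by simulations [9].

**Lemma 2.1.** *Let $f\mathcal{EL}\subseteq\mathcal L\subseteq\mathcal E$. Then $\mathcal J$ is an $(\mathcal L,\gamma)$-reduction of $\mathcal I$ iff $\mathcal I_d\approx\mathcal J_d$ for all $d\in(0,\gamma]$.*

*Proof.* Obtain $C_d$ from $C$ by replacing the constants that are at least $d$ by 1, and the others by 0. Thresholding commutes with finite minima and maxima, so $C^{\mathcal I}(x)\ge d$ iff $C_d$ holds at $x$ in $\mathcal I_d$. A simultaneous induction on concepts and roles shows that simulations preserve $C_d$. This proves the "if" direction.

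Conversely, relate $x$ in $\mathcal I_d$ to $y$ in $\mathcal J_d$ when every $f\mathcal{EL}$ concept true at $x$ is true at $y$. For $d\le\gamma$, this relates corresponding named individuals. Suppose that an $r$-successor $x'$ of $x$ is related to no $r$-successor $y'$ of $y$. Choose concepts $C_{y'}$ true at $x'$ and false at $y'$. Then $\exists r.\sqcap_{y'}C_{y'}$ holds at $x$ but not at $y$, a contradiction. Hence $\mathcal I_d\preceq\mathcal J_d$. The other direction is symmetric. ∎

**Remark 2.2.** Let $\mathcal I^\gamma$ result from replacing each degree $v$ by $\min\{1,v/\gamma\}$. By Lemma 2.1, $\mathcal J$ is an $(\mathcal L,\gamma)$-reduction of $\mathcal I$ iff $\mathcal J^\gamma\equiv\mathcal I^\gamma$. Every interpretation has the form $\mathcal I^\gamma$: to find $\mathcal I$, multiply its degrees below 1 by $\gamma$. Neither transformation changes the domain or increases $\ell$. It therefore suffices to prove our bounds for $\equiv$ and $\mathrm{opt}$. They then hold for every $\mathcal L$ between $f\mathcal{EL}$ and $\mathcal E$ and every rational $\gamma\in(0,1]$.

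### 2.3. Cores of crisp interpretations

We recall the construction of Bustan and Grumberg [2], adapted to named individuals. An $r$-successor of $x$ is *maximal* if no other $r$-successor of $x$ is strictly greater with respect to $\preceq$. We use the following observation.

$(*)$ If $x\approx x'$, then each maximal $r$-successor $y$ of $x$ satisfies $y\approx y'$ for some $r$-successor $y'$ of $x'$.

Indeed, $y\preceq y'\preceq y''$ for some $r$-successors $y'$ of $x'$ and $y''$ of $x$, and maximality gives $y''\preceq y$.

Consider the $\approx$-classes of a crisp interpretation $X$. Give $[x]$ the concept names of $x$, and an $r$-edge to $[y]$ whenever $y$ is a maximal $r$-successor of $x$. Let each name $a$ denote $[a^X]$. The part reachable from the named classes is $\mathrm{core}(X)$.

**Lemma 2.3.** *We have $\mathrm{core}(X)\approx X$. Every $Y\approx X$ has at least as many unnamed individuals as $\mathrm{core}(X)$.*

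*Proof.* By $(*)$, relating each class of the core to its members is a simulation. Every successor lies below a maximal one, so relating $x$ to all classes $[y]$ of the core with $x\preceq y$ is also a simulation.

Now let $Y\approx X$. By $(*)$ and induction along paths, every class of the core is equivalent to an individual of $Y$. Distinct classes give distinct individuals, and a class that gives $a^Y$ must be $[a^X]$. ∎

### 2.4. Graph coloring

Let $\chi(G)$ and $\alpha(G)$ be the chromatic number and the independence number of a graph $G$. Our lower bounds use the following theorem of Feige and Kilian [5], as derandomized by Zuckerman [16]. See [3, Theorem 2.5] for this formulation.

**Theorem 2.4.** *For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs with $\chi(G)\le N^\delta$ from those with $\alpha(G)\le N^\delta$.*

When applying it, we assume that $N$ exceeds a suitable constant.

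## 3. Reducing fuzzy interpretations

Call $d\in(0,1]$ *critical* for $\mathcal I$ if $\mathcal I_d\not\approx\mathcal I_{>d}$. A critical value is necessarily a degree of $\mathcal I$. Call two individual names *twins* if the individuals they denote are $\approx$-equivalent in every cut.

The algorithm takes one core for each critical degree and joins these cores at the named individuals. In all constructions, unspecified facts have degree 0.

**Algorithm 1.** *Input:* a fuzzy interpretation $\mathcal I$.

1. Compute the critical degrees $d_1>\dots>d_h$. If $h=0$, return the one-element interpretation with all degrees 0.
2. Compute disjoint copies $X_i$ of $\mathrm{core}(\mathcal I_{d_i})$ for $1\le i\le h$.
3. In $X_h$, duplicate named individuals, with their concept names and outgoing edges, and distribute the names among the copies so that two names denote the same individual iff they are twins.
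4. Let $\mathcal J$ be the disjoint union of $X_1,\dots,X_h$, with degree $d_i$ for the true facts of $X_i$. Interpret individual names as in $X_h$.
5. For each $a\in IN$ and $i<h$:
   - raise $A^{\mathcal J}(a^{\mathcal J})$ to at least $d_i$ for every $A$ true at $a^{X_i}$;
   - set $r^{\mathcal J}(a^{\mathcal J},y)=d_i$ for every role name $r$ and $r$-successor $y$ of $a^{X_i}$.
6. Return the smaller of $\mathcal I$ and $\mathcal J$.

**Example 3.1.** Suppose that the only named individual has successors $v_1,\dots,v_m$, attached with degree 1, and $A(v_i)=i/m$. With implication and truth constants, all $m+1$ individuals are needed. However, only the degree 1 is critical, and Algorithm 1 returns two individuals.

The first lemma shows that the output is a reduction.

**Lemma 3.2.** *The output of Algorithm 1 is $\equiv$-equivalent to $\mathcal I$.*

*Proof.* A cut of $\mathcal I$ above all critical degrees is equivalent to an interpretation without true facts. This settles the case $h=0$ and all cuts above $d_1$.

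Put $d_{h+1}=0$ and let $d_{i+1}<d\le d_i$. No value in $[d,d_i)$ is critical, and step 3 preserves $\approx$. Hence $\mathcal I_d\approx X_i$, and it remains to show that $\mathcal J_d\approx X_i$.

The identity on $X_i$, together with the pairs $(a^{X_i},a^{\mathcal J})$, is a simulation from $X_i$ to $\mathcal J_d$. In the other direction, take the following pairs with $y\in X_i$:

- $(x,y)$, where $x$ is unnamed in $\mathcal J$, belongs to $X_j$ for some $j\le i$, and satisfies $x\preceq y$ as an individual of $X_j$;
- $(a^{\mathcal J},y)$, where $a^{X_i}\preceq y$ in $X_i$.

In $\mathcal J_d$, an individual $x$ of the first kind has exactly the concept names and outgoing edges it has in $X_j$. Those of $a^{\mathcal J}$ come from the individuals $a^{X_j}$ with $j\le i$, since twins denote the same individual in each $X_j$. The cuts of $\mathcal I$ are nested, so $a^{X_j}\preceq a^{X_i}$. The pairs therefore form a simulation, and Lemma 2.1 applies. ∎

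The second lemma bounds the size of the output.

**Lemma 3.3.** *Let $k=\mathrm{opt}(\mathcal I)$. Then $|X_i|\le k$ for all $i$, and $h\le\min\{\ell,\sigma k^2\}$.*

*Proof.* Let $\mathcal K\equiv\mathcal I$ have $k$ individuals, and let $g$ be the number of classes of twins. Names that denote the same individual of $\mathcal K$ are twins, so $\mathcal K$ has at least $g$ named individuals. Each $X_i$ has at most $g$. Applying Lemma 2.3 to $\mathcal K_{d_i}$ bounds the unnamed individuals and gives $|X_i|\le k$.

For every $d$ we have $\mathcal K_d\approx\mathcal I_d$. Also $\mathcal K_{>d}\approx\mathcal I_{>d}$: for $d<1$ use a slightly higher cut, and for $d=1$ neither has true facts. Thus $\mathcal K$ and $\mathcal I$ have the same critical values, and each of them is a degree of both. Finally, $\mathcal K$ has at most $\sigma k^2$ facts. ∎

We obtain the upper bounds.

**Theorem 3.4.** *Algorithm 1 runs in polynomial time. On an input with $n$ individuals, $\ell\ge1$ nonzero degrees and optimum $k$, it returns an equivalent interpretation with at most $\min\{n,\ell k,\sigma k^3\}$ individuals. Its approximation factor is at most $\min\{\ell,\sigma^{1/3}n^{2/3}\}$.*

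*Proof.* The algorithm needs $O(\ell)$ computations of greatest simulations. The size bound follows from Lemma 3.3, and
$$\min\{\sigma k^2,n/k\}\le(\sigma k^2)^{1/3}(n/k)^{2/3}=\sigma^{1/3}n^{2/3}.\qquad∎$$

## 4. Encoding concept names

From now on, there is one role name $r$ and one individual name, which denotes the *root*. An edge has degree 1 unless stated otherwise.

We say that $\mathcal I$ is *definable* in $\mathcal J$, which may use other concept names, if:

- $\Delta^{\mathcal I}\subseteq\Delta^{\mathcal J}$, the roots coincide, and $r^{\mathcal I}$ is the restriction of $r^{\mathcal J}$;
- for some $f\mathcal{EL}$ concept $D$, the function $D^{\mathcal J}$ is the characteristic function of $\Delta^{\mathcal I}$;
- for each concept name $B$ of $\mathcal I$, some $f\mathcal{EL}$ concept $D_B$ satisfies $D_B^{\mathcal J}=B^{\mathcal I}$ on $\Delta^{\mathcal I}$.

**Lemma 4.1.** *If $\mathcal I$ is definable in $\mathcal J$, then $\mathrm{opt}(\mathcal I)\le\mathrm{opt}(\mathcal J)$.*

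*Proof.* Translate concepts by $\widehat1=1$, $\widehat B=D_B$, $\widehat{C\sqcap C'}=\widehat C\sqcap\widehat{C'}$ and $\widehat{\exists r.C}=\exists r.(D\sqcap\widehat C)$. By induction, $C^{\mathcal I}=\widehat C^{\mathcal J}$ on $\Delta^{\mathcal I}$.

Given $\mathcal K\equiv\mathcal J$, define $\mathcal K'$ with the same domain and root by
$$B^{\mathcal K'}=D_B^{\mathcal K},\qquad r^{\mathcal K'}(x,y)=\min\{r^{\mathcal K}(x,y),D^{\mathcal K}(y)\}.$$
Then $C^{\mathcal K'}=\widehat C^{\mathcal K}$, again by induction. Hence $\mathcal K'\equiv\mathcal I$. ∎

Suppose that $\mathcal I$ has concept names $A_1,\dots,A_h$, and let $A_0$ stand for the concept 1. We construct $\mathcal I^\#$ over a single concept name $A$ as follows.

- Add individuals $g_0,\dots,g_h$ and $e_0,\dots,e_h$.
- Add edges $g_i\to e_i$ for $i\ge0$, and $e_i\to e_{i-1}$ for $i\ge1$.
- Make $A$ true exactly at $g_0,\dots,g_h$ and $e_0$.
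- For each old individual $x$, give $r(x,g_i)$ the degree $A_i^{\mathcal I}(x)$.

Thus $|\mathcal I^\#|=|\mathcal I|+2h+2$, and no degree other than 0 and 1 is introduced.

**Lemma 4.2.** *The interpretation $\mathcal I$ is definable in $\mathcal I^\#$. If $\mathcal I\equiv\mathcal J$, then $\mathcal I^\#\equiv\mathcal J^\#$.*

*Proof.* Let $G_i=A\sqcap\exists r.\cdots\exists r.A$, with $i+1$ restrictions. It has value 1 at $g_i$ and 0 elsewhere. Hence $\exists r.G_0$ defines the old domain, and $\exists r.G_i$ defines $A_i$. For the second claim, extend each simulation between cuts by the identity on the new individuals. ∎

## 5. Lower bounds

Throughout this section, $G$ is a graph on $V=\{1,\dots,N\}$.

Our constructions use equally spaced degrees $1=d_1>\dots>d_m>d_{m+1}=0$. *Phase $i$* consists of the thresholds in $(d_{i+1},d_i]$. Later phases have lower thresholds, so a fact that is true in one phase remains true in all later ones.

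A *switch of phase $i$* is a concept name with degree $d_i$ at certain *marked* individuals and degree $d_{i+1}$ at all others. It is false everywhere before phase $i$, true exactly at the marked individuals in phase $i$, and true everywhere afterwards. Consequently, when constructing a simulation in phase $i$, we may ignore the switches of all other phases.

When we *identify* individuals, a fact of the quotient receives the maximum degree of its preimages. Switches remain switches, and the projection is a simulation in every cut.

### 5.1. Unbounded signatures

The first construction adapts the use of lexicographic graph powers for finite automata in [4]. Call two vertices *compatible* if they are distinct and non-adjacent.

Fix $c\ge1$. There is one phase for each word $w\in V^c$, in lexicographic order, and $d_w$ denotes its degree. The interpretation $\mathcal T=\mathcal T(G,c)$ is defined as follows.

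- Its individuals are $t_p$ for words $p$ over $V$ with $|p|\le c+1$, and $z_p$ for $1\le|p|\le c$. The root is $t_p$ for the empty word $p$.
- Its edges are $t_p\to t_{px}$ for $x\in V$, $t_p\to z_p$ and $z_p\to z_p$, whenever these individuals exist.
- For $x\in V$, the crisp name $B_x$ holds at all $t_{px}$ and all $z_p$.
- For $w\in V^c$, the switch $P_w$ of phase $w$ marks all $t_{wx}$. It also marks $z_{w_1\cdots w_{s-1}x}$ whenever $1\le s\le c$ and $x$ is compatible with $w_s$.

We first show that small independent sets force large reductions.

**Lemma 5.1.** $\mathrm{opt}(\mathcal T)\ge N^{c+1}/\alpha(G)^c$.

*Proof.* For a word $p=p_1\cdots p_s$, write
$$\langle p\rangle C=\exists r.(B_{p_1}\sqcap\exists r.(B_{p_2}\sqcap\cdots\exists r.(B_{p_s}\sqcap C)\cdots)).$$
Let $v,w\in V^c$ and $x,x'\in V$. A path from the root that spells $vx$ ends at $t_{vx}$, or at $z_p$ for a nonempty prefix $p$ of $v$. Therefore $\langle vx\rangle(P_w\sqcap B_{x'})$ holds at the root of $\mathcal T_{d_w}$ only if

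(i) $vx=wx'$, or

(ii) $v\ne w$ and their letters at the first differing position are compatible.

Let $\mathcal K\equiv\mathcal T$. The root of $\mathcal K_{d_w}$ satisfies $\langle wx\rangle P_w$. Choose a witnessing path and call its last individual $y_{wx}$.

Suppose that $y_{vx}=y_{wx'}$ with $vx\ne wx'$, where without loss of generality $d_v\ge d_w$. The path to $y_{vx}$ and its labels persist in $\mathcal K_{d_w}$. Thus the root of this cut satisfies $\langle vx\rangle(P_w\sqcap B_{x'})$, and (ii) follows.

Now fix an individual $y$ of $\mathcal K$. The words $vx$ with $y_{vx}=y$ have distinct prefixes $v$. In the prefix tree of these $v$, the children of each node form an independent set of $G$. There are therefore at most $\alpha(G)^c$ such words. Since there are $N^{c+1}$ words in all, the bound follows. ∎

Conversely, let $\kappa$ be a proper coloring of $G$ with $q$ colors, extended to words letter by letter. Obtain $\mathcal U$ from $\mathcal T$ by identifying $t_{px}$ with $t_{p'x}$, and $z_{px}$ with $z_{p'x}$, whenever $\kappa(p)=\kappa(p')$. Let $\pi$ be the projection.

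**Lemma 5.2.** $\mathcal U\equiv\mathcal T$ *and* $|\mathcal U|\le(2c+2)Nq^c$.

*Proof.* A class other than the root is determined by its kind ($t$ or $z$), a color word of length at most $c$, and a vertex. This gives the size bound. It remains to construct a simulation from $\mathcal U$ to $\mathcal T$ in each phase $w$.

Call a word $p$ with $|p|\le c$ *safe* if $p$ is a prefix of $w$ or $\kappa(p)$ is not a prefix of $\kappa(w)$. Take:

1. the pair of roots;
2. the pairs $(\pi(t_{px}),t_{px})$ and $(\pi(z_{px}),z_{px})$ with $p$ safe;
3. all pairs whose second member is a $z$-individual marked by $P_w$.

A marked $z$-individual has a loop and satisfies $P_w$ and every $B_x$. Pairs of the third kind thus satisfy both simulation conditions.

Pairs of the second kind agree on the names $B_x$. Suppose that the first member is marked by $P_w$. Its marked preimage has an index $p'x$, where $p'$ is a prefix of $w$ and $\kappa(p')=\kappa(p)$. Since $p$ is safe, $p=p'$, so the second member is marked too.

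For the edge condition, note that the successors of $\pi(e)$ are exactly the images of the successors of $e$. The root causes no difficulty because the empty word is safe. For safe $p$, edges into $\pi(z_{px})$ are matched by the corresponding edges into $z_{px}$.

The remaining case is an edge $\pi(t_{px})\to\pi(t_{pxy})$ with $p$ safe. If $px$ is safe, match it by $t_{px}\to t_{pxy}$. Otherwise $\kappa(px)$ is a prefix of $\kappa(w)$, while $px$ is not a prefix of $w$. Then $p$ is a prefix of $w$, and $x$ differs from $w_{|p|+1}$ but has the same color. These two vertices are compatible, so $z_{px}$ is marked. Match the edge by $t_{px}\to z_{px}$. ∎

**Theorem 5.3.** *For every $\varepsilon\in(0,1/2)$, if the concept names are part of the input, it is NP-hard to distinguish $\mathrm{opt}(\mathcal I)\le n^\varepsilon$ from $\mathrm{opt}(\mathcal I)\ge n^{1-\varepsilon}$, where $n=|\mathcal I|$. This holds with one crisp role and one individual name.*

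*Proof.* Choose $c$ with $2/(c+1)<\varepsilon$, and apply Theorem 2.4 with $\delta=1/(3c)$. The interpretation $\mathcal T(G,c)$ is computable in polynomial time and has $n=\Theta(N^{c+1})$ individuals. If $\chi(G)\le N^\delta$, its optimum is $O(N^{4/3})$ by Lemma 5.2. If $\alpha(G)\le N^\delta$, its optimum is at least $N^{c+2/3}$ by Lemma 5.1. ∎

### 5.2. A fixed signature

Now let $c=2$. The preceding construction separates the optima $N^{1+2\delta}$ and $N^{3-2\delta}$, up to constant factors. It uses $N^2$ switches, however, so applying Lemma 4.2 directly would add $\Theta(N^2)$ individuals. We first replace the switches by $2N$ concept names.

Write $\le$ for the lexicographic order on $V^2$ and $\sqsubseteq$ for the componentwise order. Note that $v\sqsubseteq w$ implies $v\le w$. Let $d_w^-$ be the degree following $d_w$, which is 0 for the last phase. Introduce concept names $F_1,\dots,F_N,H_1,\dots,H_N$, and put
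$$\mathrm{lab}(i,j)=\{F_1,\dots,F_i,H_1,\dots,H_j\}.$$

Let $\mathcal X$ be $\mathcal T$ or $\mathcal U$. For an individual $e$, let $W(e)=\{w:P_w\text{ marks }e\}$. A *cover* for $\mathcal X$ is a family $\mathcal C$ of $\sqsubseteq$-chains such that every $W(e)$ is a union of members of $\mathcal C$.

Obtain $\mathcal X[\mathcal C]$ by deleting the switches and making the following additions.

- A crisp name $D$ holds exactly at the old individuals.
- For each $\Gamma\in\mathcal C$, there is a *signal* $s_\Gamma$. It has an incoming edge from each old $e$ with $\Gamma\subseteq W(e)$.
- For each $i\in V$, there is a *mask* $u_i$. It has an incoming edge from every old individual.
- Each $E\in\{F_1,\dots,F_N,H_1,\dots,H_N\}$ has the following degrees, where $\max\emptyset=0$:
$$E(s_\Gamma)=\max\{d_v:v\in\Gamma,\ E\in\mathrm{lab}(v)\},$$
$$E(u_i)=\max\{d_v^-:v\in\{i\}\times V,\ E\in\mathrm{lab}(v)\}.$$

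In phase $w$, the names true at $s_\Gamma$ are $\mathrm{lab}(v)$ for the last $v\in\Gamma$ with $v\le w$. Those true at $u_i$ are $\mathrm{lab}(v)$ for the last $v\in\{i\}\times V$ with $v<w$. In either case, no name is true if there is no such $v$.

A signal therefore announces each phase of its chain, and a mask hides that announcement one phase later. This lets one signal serve in many phases.

**Lemma 5.4.** *The interpretation $\mathcal X$ is definable in $\mathcal X[\mathcal C]$. For covers $\mathcal C$ of $\mathcal T$ and $\mathcal C'$ of $\mathcal U$, we have $\mathcal T[\mathcal C]\equiv\mathcal U[\mathcal C']$.*

*Proof.* The name $D$ defines the old domain. For $v=(i,j)$, consider $\exists r.(F_i\sqcap H_j)$ at an old individual $e$ in phase $w$. A witness must carry $\mathrm{lab}(v')$ with $v\sqsubseteq v'$ and $v'\le w$.

- If $v<w$, the mask $u_i$ is a witness.
- If $v>w$, there is no witness.
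- If $v=w$, the witnesses are the successors $s_\Gamma$ with $w\in\Gamma$. By the definition of a cover, one exists iff $w\in W(e)$.

So this concept agrees with $P_v$ in every cut, which proves definability.

Next, take a simulation in phase $w$ from $\mathcal T$ to $\mathcal U$, or in the other direction. Extend it by all pairs of new individuals for which every name true at the first is true at the second. New individuals have no successors, so we only need to match an edge $e\to s$, where $(e,e')$ is an old pair and $s$ is new.

If no name is true at $s$, any mask matches it. If $s$ carries $\mathrm{lab}(i,j)$ with $(i,j)<w$, then $u_i$ matches it. If $s$ carries $\mathrm{lab}(w)$, then $P_w$ marks $e$, and hence also $e'$. In that case $e'$ has a successor carrying $\mathrm{lab}(w)$. ∎

We can now match the exponent in Theorem 3.4.

**Theorem 5.5.** *For every $\varepsilon\in(0,1/3)$, it is NP-hard to distinguish $\mathrm{opt}(\mathcal I)\le n^{1/3+\varepsilon}$ from $\mathrm{opt}(\mathcal I)\ge n^{1-\varepsilon}$, where $n=|\mathcal I|$. This holds with one concept name, one role name and one individual name.*

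*Proof.* The singletons of $V^2$ form a cover $\mathcal C$ of $\mathcal T(G,2)$. Let $\mathcal I=\mathcal T[\mathcal C]^\#$. It is computable in polynomial time and has $n=\Theta(N^3)$ individuals.

Take a coloring $\kappa$ with $q=\chi(G)$ colors. Write $K(v)$ for the color class of $v$, and $O(x)$ for the set of vertices compatible with $x$. In $\mathcal U$, for $v,v',x\in V$,
$$W(\pi(t_{vv'x}))=K(v)\times K(v'),\quad W(\pi(z_{vx}))=K(v)\times O(x),\quad W(\pi(z_x))=O(x)\times V.$$
All other sets $W(e)$ are empty. Hence the chains $\{i\}\times V$ and $K(v)\times\{j\}$ form a cover $\mathcal C'$ of $\mathcal U$ with at most $N+qN$ members.

By Lemmas 5.4 and 4.2, $\mathcal U[\mathcal C']^\#\equiv\mathcal I$. There are $3N+1$ concept names to encode, so this reduction has at most
$$6Nq^2+(N+qN)+N+(6N+4)\le19Nq^2$$
individuals. Lemma 5.1 and two applications of Lemma 4.1 give a lower bound, and we obtain
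$$\frac{N^3}{\alpha(G)^2}\le\mathrm{opt}(\mathcal I)\le19N\chi(G)^2.$$
Apply Theorem 2.4 with $\delta=\varepsilon$. ∎

**Corollary 5.6.** *Let $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm for this signature has approximation factor $n^{2/3-\varepsilon}$, and none always returns a reduction of size $O(\mathrm{opt}(\mathcal I)^{3-\varepsilon})$.*

Indeed, the size of the output of either algorithm would distinguish the two cases of Theorem 5.5 for a sufficiently small parameter.

### 5.3. A fixed number of degrees

Fix $\ell\ge2$ and $\varepsilon\in(0,1)$. Put $b=\lceil2\ell^2/\varepsilon\rceil$ and $\delta=1/(2b)$. Choose a prime $q$ with $N^\delta\le q\le2N^\delta$. As $N$ is large, $q\ge\ell$. We use $\ell$ phases, so differences of distinct phase numbers are invertible in $\mathbb Z_q$.

A *test of phase $j$* is a triple $\tau=(j,Q,f)$, where $Q\subseteq V$ has $b$ elements and $f:Q\to\mathbb Z_q$. The interpretation $\mathcal S$ has the following auxiliary individuals:

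- the root;
- $o_\tau$ for each test $\tau=(j,Q,f)$;
- $o_{\tau,i,\lambda}$ for each such test, each phase $i\ne j$ and each proper coloring $\lambda:Q\to\mathbb Z_q$ of $G[Q]$;
- $z(i,v,e)$ for each phase $i$, $v\in V$ and $e\in\mathbb Z_q$.

Let $\mu$ be their number. In addition, $\mathcal S$ has *leaves* $y(j,v,e,m)$ for each phase $j$, $v\in V$, $e\in\mathbb Z_q$ and $1\le m\le\mu$. Each phase thus has $M=Nq\mu$ leaves.

The root has edges to all $o$-individuals. For $\tau=(j,Q,f)$, $v\in Q$ and all $m$, the remaining edges are
$$o_\tau\to y(j,v,f(v),m),\qquad o_{\tau,i,\lambda}\to z\bigl(i,v,f(v)+(i-j)\lambda(v)\bigr).$$

The concept names are as follows.

- The crisp name $S_\tau$ holds at $o_\tau$ and all $o_{\tau,i,\lambda}$.
- The crisp name $B_v$ holds at all leaves and $z$-individuals with vertex $v$.
- The crisp name $E_m$ holds at all leaves with last coordinate $m$, and at all $z$-individuals.
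- The switch $P_{i,e}$ of phase $i$ marks all $y(i,v,e,m)$ and all $z(i,v,e)$.

There are at most $4\mu$ concept names, and $\mathcal S$ is computable in polynomial time.

A coloring allows the leaves of all phases to share the same individuals.

**Lemma 5.7.** *If $\chi(G)\le q$, then $\mathrm{opt}(\mathcal S)\le M+\mu$.*

*Proof.* Let $\kappa:V\to\mathbb Z_q$ be a proper coloring. Identify $y(j,v,e,m)$ with $y(i,v,e+(i-j)\kappa(v),m)$ for all $i$. Each class contains one leaf of each phase, so the quotient has $M+\mu$ individuals.

We give a simulation from the quotient to $\mathcal S$ in phase $i$. Relate the class of $y(i,v,e,m)$ both to this leaf and to $z(i,v,e)$. For a test $\tau=(j,Q,f)$ with $j\ne i$, relate $o_\tau$ to $o_{\tau,i,\kappa|_Q}$. Relate every other auxiliary individual to itself.

Concept names are preserved. For $j\ne i$, a successor of $o_\tau$ is the class of a leaf $y(i,v,f(v)+(i-j)\kappa(v),m)$. It is matched by the successor of $o_{\tau,i,\kappa|_Q}$ with vertex $v$. The other edges are matched directly. ∎

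When independent sets are small, very little sharing is possible.

**Lemma 5.8.** *If $\alpha(G)\le N^\delta$ and $N$ is sufficiently large, then $\mathrm{opt}(\mathcal S)>(\ell-\varepsilon)M$.*

*Proof.* Suppose that $\mathcal K\equiv\mathcal S$ and $|\mathcal K|\le(\ell-\varepsilon)M$. For each leaf index $(j,v,e,m)$, define its *cell* to be the set of individuals $y$ such that, in $\mathcal K_{d_j}$:

- $y$ satisfies $B_v\sqcap P_{j,e}\sqcap E_m$;
- there is a two-edge path from the root to $y$ whose middle individual satisfies $S_\tau$ for some test $\tau$ of phase $j$.

Cells are counted by their indices, so there are $\ell M$ of them.

*Cells of one phase are disjoint.* A common member of the cells $(j,v,e,m)$ and $(j,v',e',m')$ makes
$$\exists r.\bigl(S_\tau\sqcap\exists r.(B_v\sqcap B_{v'}\sqcap P_{j,e}\sqcap P_{j,e'}\sqcap E_m\sqcap E_{m'})\bigr)$$
true at the root of $\mathcal K_{d_j}$ for some test $\tau$ of phase $j$. It is then also true in $\mathcal S_{d_j}$. There, the only successors of $S_\tau$-individuals marked in phase $j$ are leaves of phase $j$. This forces $(v,e,m)=(v',e',m')$.

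*Many small cells are reused.* Call a cell *reused* if each of its members belongs to a cell of a later phase. From every other cell, choose a member that belongs to no later cell. The chosen members are distinct, so at least $\varepsilon M$ cells are reused.

Some phase $j$ has at least $\varepsilon M/\ell$ reused cells. By disjointness, at most $\ell M/b\le\varepsilon M/(2\ell)$ cells of this phase have $b$ or more members. Each vertex occurs in $M/N$ indices of the phase. Hence there is a set $V'$ of at least $\varepsilon N/(2\ell)$ vertices $v$, each with a reused cell $Y_v$ of size less than $b$. Write its index as $(j,v,f(v),m_v)$.

*Some clique has identical lists.* For each $y\in Y_v$, choose $i>j$ and $e$ such that $P_{i,e}$ holds at $y$ in $\mathcal K_{d_i}$. Write $e=f(v)+(i-j)x$ with $x\in\mathbb Z_q$, and call $(i,x)$ the *code* of $y$. The *list* of $v$ is the set of codes of members of $Y_v$.

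There are at most $(\ell q+1)^{b-1}$ possible lists. Thus $\Omega(N^{1-\delta(b-1)})$ vertices of $V'$ have the same list. Since $\delta(b-1)<1/2$, for large $N$ their number exceeds
$$(\alpha(G)+1)^{b-1}\ge\binom{\alpha(G)+b-1}{b-1}.$$
By the standard bound on Ramsey numbers, they contain a clique $Q$ of size $b$.

*The clique gives a contradiction.* Let $\tau=(j,Q,f|_Q)$. The concept
$$\exists r.\Bigl(S_\tau\sqcap\mathop{\sqcap}_{v\in Q}\exists r.(B_v\sqcap P_{j,f(v)}\sqcap E_{m_v})\Bigr)$$
holds at the root of $\mathcal S_{d_j}$, and hence at the root of $\mathcal K_{d_j}$. Its witnesses are an individual $o$ and successors $y_v\in Y_v$ of $o$, for $v\in Q$.

The common list has fewer than $b$ codes, so two witnesses $y_v,y_{v'}$ have the same code $(i,x)$. The edges and labels of these witnesses persist in phase $i$. Therefore the root of $\mathcal K_{d_i}$ satisfies
$$\exists r.\bigl(S_\tau\sqcap\exists r.(B_v\sqcap P_{i,f(v)+(i-j)x})\sqcap\exists r.(B_{v'}\sqcap P_{i,f(v')+(i-j)x})\bigr).$$
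In $\mathcal S_{d_i}$, a witness for the outer restriction must be some $o_{\tau,i,\lambda}$ with $\lambda(v)=x=\lambda(v')$. No such individual exists, because $v$ and $v'$ are adjacent. ∎

**Theorem 5.9.** *For every fixed $\ell\ge2$, it is NP-hard to approximate $\mathrm{opt}$ within any constant factor below $\ell$ on inputs with at most $\ell$ nonzero degrees. This holds with one concept name, one role name and one individual name.*

*Proof.* Apply Theorem 2.4 and output $\mathcal S^\#$, whose nonzero degrees are among $d_1,\dots,d_\ell$. If $\chi(G)\le N^\delta$, Lemmas 5.7 and 4.2 give
$$\mathrm{opt}(\mathcal S^\#)\le M+9\mu+2\le(1+11/N)M.$$
If $\alpha(G)\le N^\delta$, Lemmas 5.8, 4.1 and 4.2 give $\mathrm{opt}(\mathcal S^\#)>(\ell-\varepsilon)M$. The constant $\varepsilon$ was arbitrary. ∎

**Corollary 5.10.** *Given $\mathcal I$ and $k$, deciding whether $\mathrm{opt}(\mathcal I)\le k$ is NP-complete. Hardness holds with the degrees $0,\frac12,1$ and one name of each kind.*

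*Proof.* Hardness follows from the proof of Theorem 5.9 with $\ell=2$. For membership, round every degree of a reduction down to a degree of $\mathcal I$ or to 0. By Lemma 2.1, it remains a reduction. We can therefore guess one with at most $\min\{k,|\mathcal I|\}$ individuals and check its cuts in polynomial time. ∎

### 5.4. Other languages

The lower bounds survive several additions to the language. Recall that fuzzy $\mathcal{ALC}$ under the Zadeh semantics [15] extends $f\mathcal{EL}$ with the negation $\neg C=1-C$, and defines union and universal restriction by duality.

**Corollary 5.11.** *For $\gamma=1$, Theorems 5.3, 5.5 and 5.9 remain true when the optimum is taken with respect to any one of the following languages:*

*(a) $\mathcal E$ with inverse roles;*

*(b) $\mathcal E$ with nominals;*

*(c) $\mathcal E$ with $\forall r.C$ for role names $r$.*

*Theorems 5.3 and 5.5 also remain true for (d) fuzzy $\mathcal{ALC}$ under the Zadeh semantics.*

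*Proof.* We modify the hard instances and their small reductions in the same way, adding at most one individual.

(a) Add an individual $\top$ that satisfies all concept names and has edges to all individuals, including itself. It is unreachable from the root, so the lower bounds on the optimum are unchanged. Extend each simulation by all pairs $(x,\top)$. The result is a simulation for both $r$ and $r^{-1}$, since every backward step can be matched by a step to $\top$. The proof of Lemma 2.1 then gives preservation of all concepts.

(b) In our constructions, the root has no incoming edges. Restrict each simulation to the pair of roots and to pairs of non-roots. It remains a simulation and also preserves the nominal.

(c) For Theorem 5.3, first add a crisp concept name true at all existing individuals. In all three constructions, add an individual $\bot$ that satisfies no concept name and has an incoming edge from every individual, including itself. The concepts used for definability keep their values on old individuals and have value 0 at $\bot$. So Lemma 4.1 preserves the lower bounds. Simulations extend by $(\bot,\bot)$.

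In each cut, the pairs $(\bot,x)$ form a simulation. Thus every concept $C$ of $\mathcal E$ takes its least value at $\bot$, and this value does not depend on the rest of the interpretation. It follows that $\forall r.C$ is the constant $C(\bot)$. Replacing universal restrictions by constants, from the inside out, shows that the small reductions preserve all concepts.

(d) Take the interpretations from (c) and replace every degree $v$, including 0, by $(1+v)/2$. The map $v\mapsto\max\{0,2v-1\}$ undoes this change and commutes with the evaluation of $f\mathcal{EL}$ concepts. Applying it to a reduction transfers the lower bounds.

For the small reductions, associate with each Zadeh concept $C$ two concepts $C^+,C^-$ of $\mathcal E$ as follows.

| $C$ | $C^+$ | $C^-$ |
|---|---|---|
| $1$ | $1$ | $0$ |
| $A$ | $A$ | $0$ |
| $\neg D$ | $D^-$ | $D^+$ |
| $D\sqcap E$ | $D^+\sqcap E^+$ | $D^-\sqcup E^-$ |
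| $\exists r.D$ | $\exists r.D^+$ | the constant $D^-(\bot)$ |

By induction, if $C$ has value $v$ after the change, then $C^+$ and $C^-$ have the values $\max\{0,2v-1\}$ and $\max\{0,1-2v\}$ before it. For the last entry, all changed role degrees are at least $1/2$, so the required value is $\min_yD^-(y)=D^-(\bot)$. These two values determine $v$. Hence $\equiv$ before the change implies agreement on all Zadeh concepts after it. ∎

## 6. Related work

The closest work is [12]. It builds on the minimization of fuzzy interpretations by fuzzy bisimulations [14] and by crisp bisimulations [11]. Nguyen [13] later treated further residuated lattices, including the product and Łukasiewicz structures. The languages in [13] always contain implications to and from truth constants, so that work does not cover the existential fragment. We are not aware of earlier approximation bounds for the problem studied here.

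The crisp case is due to Bustan and Grumberg [2], and Section 2.3 is their construction. For $\ell=1$, Algorithm 1 amounts to their method. Halamish and Kupferman [6] showed that minimizing deterministic lattice automata is NP-complete in general, but polynomial over a chain. Minimizing nondeterministic finite automata is PSPACE-complete [8]. In our setting, the truth values form a chain, equivalence is decidable in polynomial time, and every single cut can be minimized efficiently. The hardness comes from representing all cuts on one domain.

A related effect occurs for feature transition systems, which represent several systems on one set of states. Belder, ter Beek and de Vink [1] used graph coloring to prove NP-hardness of their minimization modulo coherent branching feature bisimulation.

Pitt and Warmuth [10] proved strong inapproximability for the smallest automaton consistent with a sample. Chalermsook, Laekhanukit and Nanongkai [4] obtained the tight factor for that problem through lexicographic graph powers. The amplification in Section 5.1, including the compression of a tree of words by a coloring, follows their idea. A sample leaves most words unconstrained, whereas a reduction must preserve every concept. The switches and $z$-individuals bridge that difference, and the signals and masks give the exponent $2/3$ over a fixed signature.

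## 7. Discussion and conclusions

Unless P = NP, implication cannot be removed from the weakest language covered by [12]. The constructions show why. With implication and truth constants, one concept can detect the marks of switches from different phases. In the existential fragment, each cut sees only the marks of its own phase. Individuals can then be reused from phase to phase, and the choice of which ones to reuse encodes graph coloring.

For the languages from $f\mathcal{EL}$ to $\mathcal E$, and assuming P ≠ NP, the best polynomial-time approximation exponent is 1 over arbitrary signatures and $2/3$ with one concept name and one role name. With a fixed number $\ell$ of nonzero degrees, the best constant factor is exactly $\ell$. Algorithm 1 attains these bounds although it shares only the named individuals between cuts.

For the languages of Corollary 5.11 we have proved only lower bounds, and we leave their exact approximation factors open. Our constructions also do not cover inverse roles and nominals used together.
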